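\documentclass[sigconf,nonacm]{acmart}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]

\newcommand{\Exp}{\mathrm{Exp}}
\newcommand{\Log}{\mathrm{Log}}
\newcommand{\Proj}{\mathrm{Proj}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}

\begin{document}

\title{Universal Approximation for Riemannian Liquid Networks by Solver Inversion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Riemannian Liquid Spatio-Temporal Graph Network (RLSTG) of Lu et al.\ moves a state across a curved manifold with a Geodesic Decay (GD) solver. Its universal approximation theorem says that the iterates can follow the solution of an Ordinary Differential Equation (ODE) on any given time partition. The existing proof combines uniform approximation of the vector field, a Riemannian Gr\"onwall inequality and an error analysis of the solver. We give a short proof that uses none of these. We solve each GD step for the vector that sends one sample to the next, and store these vectors in the network by solving one linear system. The proof applies to every complete connected manifold, never refines the partition, and uses $N$ gates for $N$ steps at any precision. It treats the linear-output network for which the theorem was originally proved. A rescaling extends it to the variant in which one $\tanh$ gate controls both drive and decay. If the gate of that variant is confined to $[0,1]$, we show that the statement is false.
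\end{abstract}

\keywords{Riemannian Manifolds, Neural ODEs, Universal Approximation, Interpolation}

\maketitle

\section{Introduction}

Data from networked systems often arrive at uneven times and carry a geometry that flat space represents poorly. Liquid Time-Constant networks (LTCs)~\cite{hasani2021} address the first feature with a state-dependent decay rate. Lu et al.~\cite{lu2026} address both with RLSTG, which places liquid dynamics on a product of constant-curvature manifolds. Their Theorem~4, restated as the Main Theorem in their Appendix~E, is a universality result: given a solution $u$ of an ODE, a precision $\varepsilon$ and times $t_0<\dots<t_N$, some RLSTG has its $k$-th iterate within $\varepsilon$ of $u(t_k)$ for every $k$.

The proof in~\cite{lu2026}, the only one we know, passes through continuous time. It approximates the vector field near the trajectory, compares the two flows, checks that the new flow stays in the region of approximation, and then discretizes. Two restrictions enter along the way. The trajectory is assumed to lie in one normal neighborhood, which excludes a full turn around a circle. The mesh is also chosen at the end, although the statement prescribes it.

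The conclusion, however, concerns only $N$ steps of a discrete map, and a GD step can be inverted. Its driving stage reaches any point of the manifold. Its decay stage is a scaling in normal coordinates, which we cancel by aiming slightly beyond the target. The network then needs the right output at only $N$ points.

This gives three results:
\begin{itemize}
\item We prove the Main Theorem of~\cite{lu2026} from textbook properties of the exponential map and the invertibility of a nearly triangular matrix. Both restrictions disappear (Theorem~\ref{thm:main}).
\item We obtain the same conclusion for the update in the main text of~\cite{lu2026}, with $\tanh$ activation. The earlier proof does not treat this form of the network (Theorem~\ref{thm:tanh}).
\item We show that the latter update is not universal when its gate takes values in $[0,1]$ (Theorem~\ref{thm:no}).
\end{itemize}

\section{Related Work}

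The argument draws on two lines of research: approximation by continuous-time networks, and exact interpolation.

\subsubsection*{Approximation by Continuous-Time Networks}
Funahashi and Nakamura~\cite{funahashi1993} derived trajectory approximation from the feedforward universal approximation theorem~\cite{cybenko1989,hornik1989} and a Gr\"onwall estimate. Hasani et al.~\cite{hasani2018,hasani2021} adapted this scheme to LTCs, and Lu et al.~\cite{lu2026} carried it to manifolds and added a discretization step. Elamvazhuthi et al.~\cite{elamvazhuthi2023} study neural ODEs on manifolds through geometric controllability. From the LTC proofs we borrow, for Theorem~\ref{thm:tanh}, the idea of making the decay negligible with a large time constant and a small gate.

\subsubsection*{Interpolation and Exact Control}
It is classical that one hidden layer with $N$ units fits $N$ data points~\cite{sartori1991,huang1998,pinkus1999}. Lemma~\ref{lem:interp} is this fact, and its proof by projection and steep sigmoids is also standard. Closest to our construction is that of Gugat~\cite{gugat2026}, who prescribes disjoint Euclidean trajectories, subtracts the linear part of the dynamics, and interpolates the remainder with time-dependent weights. Liu, L\"u and Zuazua~\cite{liu2026} obtain exact interpolation by autonomous Euclidean flows using Brouwer degree. Zhu et al.~\cite{zhu2022} show that a neural ODE trained through a solver learns a field adapted to that solver. We combine interpolation with this last viewpoint: we compute the values that the GD solver requires and fit them with fixed weights.

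\section{Preliminaries}

\subsubsection*{Riemannian Geometry.}
Let $\PP$ be a complete connected Riemannian manifold of dimension $n\ge1$, with origin $o$ and distance $d$. On a product, $d$ may also be the sum of the factor distances, as in~\cite{lu2026}. Let $U$ be the complement of the cut locus of $o$. We use three standard facts~\cite[Chapters 4, 6 and 10]{lee2018}.
\begin{itemize}
\item[(G1)] $\Exp$ is smooth on $T\PP$, and each $\Exp_x:T_x\PP\to\PP$ is onto (Hopf--Rinow).
\item[(G2)] $U$ is open and dense. The map $\Exp_o$ restricts to a diffeomorphism from an open neighborhood $\Omega$ of $0$ onto $U$, with inverse $\Log_o$.
\item[(G3)] For $x\in U$, parallel transport $P_{o\to x}:T_o\PP\to T_x\PP$ along the minimizing geodesic is a linear isometry that depends smoothly on $x$.
\end{itemize}
For products of Euclidean, hyperbolic and spherical spaces these facts can be read off the explicit formulas. There, $U$ omits only the points with a spherical component antipodal to that of $o$.

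\subsubsection*{The GD Solver.}
A network supplies a decay rate $\lambda(x)$ and a drive $B(x)\in T_x\PP$. The GD step of length $h$~\cite[Section 4.2]{lu2026} is
\begin{equation}\label{eq:gd}
\begin{aligned}
x^*&=\Exp_x\bigl(hB(x)\bigr),\\
\Psi_h(x)&=\Exp_o\bigl(e^{-h\lambda(x)}\odot\Log_o x^*\bigr),
\end{aligned}
\end{equation}
where $\odot$ is the entrywise product, or ordinary scaling when $\lambda$ is a scalar. The step is defined when $x,x^*\in U$. For a partition $0=t_0<\dots<t_N=T$, put $h_k=t_{k+1}-t_k$. The iterates are $x_{k+1}=\Psi_{h_k}(x_k)$. As in the original proof, there is no external input. Two choices of $(\lambda,B)$ appear in~\cite{lu2026}, and we name them separately.

\subsubsection*{Linear-Output RLSTG.}
The Main Theorem is proved in~\cite[Appendix E]{lu2026} for the network
\begin{equation}\label{eq:linear}
\lambda=1/\tau,\qquad B(x)=P_{o\to x}\,G(\Log_o x),
\end{equation}
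where $\tau>0$, $G=\sum_m g_mA_m$, the gates $g_m$ take values in $[0,1]$, and $A_m\in T_o\PP$.\footnote{One display in that appendix has the opposite sign on the decay term. We follow the next display there, and the definition of the solver, in decaying towards $o$. Our proof works with either sign.} Each of our gates is a single sigmoid unit:
\begin{equation}\label{eq:G}
G(z)=\sum_{m}\varsigma\bigl(\langle a_m,z\rangle+b_m\bigr)A_m,
\qquad \varsigma(t)=\frac1{1+e^{-t}}.
\end{equation}

\subsubsection*{Shared-Gate RLSTG.}
In~\cite[Sections 4.1 and 4.2]{lu2026}, one vector-valued gate $f$ controls both stages:
\begin{equation}\label{eq:shared}
\lambda=1/\tau+f,\qquad B(x)=\Proj_x\bigl(f(x)\odot P_{o\to x}V\bigr).
\end{equation}
Here $V\in T_o\PP$, and $\tau$ has positive entries. The theorem concerns one state, so we take a single node with a self-loop. With zero weights on the inputs, the sender and the edge, the message-passing gate of~\cite{lu2026} becomes
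\begin{equation}\label{eq:gate}
\begin{aligned}
\mathrm{AGG}(x)&=\Exp_o\bigl(\Proj_o\,\sigma(\mathrm{MLP}(\Log_o x))\bigr),\\
f(x)&=\sigma\bigl(W\,\Log_o\mathrm{AGG}(x)+b\bigr).
\end{aligned}
\end{equation}
The activation $\sigma$ is left open there. The example given is $\tanh$, while the stability analysis uses the sigmoid.

Entrywise products require coordinates. On products of Euclidean spaces, hyperboloids and spheres we use the ambient coordinates of~\cite[Appendix A]{lu2026}, with $o$ in standard position and $\Proj_x$ the tangent projection. On any manifold one may instead use an orthonormal frame transported from $o$, with $\Proj_x$ the identity. In both conventions $T_x\PP$ is a subspace of a fixed $\RR^\ell$, $T_o\PP$ is a coordinate subspace, and $\Proj_x$ is a linear projection onto $T_x\PP$ that is continuous in $x$. Our results hold for both.

\section{Universal Approximation by Solver Inversion}

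We first state the main result, and then settle the shared-gate form for each of the two activations.

\subsection{Universal Approximation Theorem}

\begin{theorem}\label{thm:main}
Let $u:[0,T]\to\PP$ be any map, and let $o$ be any origin with $u(0)\in U$, for instance $o=u(0)$. For every $\varepsilon>0$ and every partition $0=t_0<\dots<t_N=T$, there is a linear-output RLSTG with $N$ sigmoid gates whose GD iterates from $x_0=u(0)$ are defined and satisfy
\begin{equation}\label{eq:goal}
\max_{0\le k\le N}d\bigl(x_k,u(t_k)\bigr)<\varepsilon.
\end{equation}
If the points $u(t_k)$ are distinct and lie in $U$, the error can be made zero.
\end{theorem}

The Main Theorem of~\cite{lu2026} is the case in which $\PP$ is a product of complete constant-curvature manifolds and $u$ solves $\dot u=F(u)$ for a bounded, Lipschitz, $C^1$ field $F$. A solver that takes several substeps between observations is covered by applying Theorem~\ref{thm:main} to the finer partition.

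The proof, in Appendix~\ref{app:main}, consists of one short lemma and one computation. In Euclidean space the step is $x\mapsto e^{-h/\tau}(x+hG(x))$, which sends $x$ to $y$ exactly when $G(x)=(e^{h/\tau}y-x)/h$. On a manifold, (G1) solves the corresponding equation. A small perturbation makes the samples distinct, so the required values of $G$ never conflict. Table~\ref{tab:compare} compares the two proofs.

\begin{table}[t]
\centering
\small
\caption{What the two proofs use.}
\label{tab:compare}
\begin{tabular}{lll}
\toprule
\textbf{Task} & \textbf{Lu et al.~\cite{lu2026}} & \textbf{This paper}\\
\midrule
Fit the network & Universal approximation & One linear system\\
Handle the decay & Bound it as an error & Cancel it\\
Compare flows & Gr\"onwall inequality & Not needed\\
Stay in the domain & Bootstrap argument & Not needed\\
Discretize & Splitting error analysis & Not needed\\
\bottomrule
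\end{tabular}
\end{table}

\subsection{Expressive Power of a Shared Gate}

In Eq.~\eqref{eq:shared}, changing the gate changes the decay as well as the drive. The two effects scale differently: shrinking $f$ and enlarging $V$ by the same factor preserves the drive and suppresses the extra decay.

\begin{theorem}\label{thm:tanh}
For $u$, $o$, $\varepsilon$ and a partition as in Theorem~\ref{thm:main}, there is a shared-gate RLSTG with $\sigma=\tanh$ whose iterates from $x_0=u(0)$ are defined and satisfy Eq.~\eqref{eq:goal}. Its MLP has one hidden layer of $N$ units, and all its decay rates are positive.
\end{theorem}

Appendix~\ref{app:tanh} proves this with the same interpolation lemma and the continuity of finitely many steps. The construction lets the gate change sign, and this freedom is necessary.

\begin{theorem}\label{thm:no}
Consider Eq.~\eqref{eq:shared} with an arbitrary gate whose entries lie in $[0,1]$.
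\begin{itemize}
\item[(a)] On $\mathbb E^2$ with $o=0$, let $u(t)=(\cos t,\sin t)$ and $T=2\pi$. On any partition containing $\pi$, every such network has error at least $1$.
\item[(b)] On $\mathbb S^2$ there are a trajectory of a smooth vector field, a partition and an $\varepsilon>0$ for which no such network satisfies Eq.~\eqref{eq:goal}, whatever origin is chosen.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:no}, and Theorems~\ref{thm:main} and~\ref{thm:tanh} do not depend on it. It shows that with sigmoid gates the theorem of~\cite{lu2026} does not extend from the linear-output network of its proof to Eq.~\eqref{eq:shared}.

\section{Conclusions, Impact and Future Work}

The universal approximation theorem for RLSTG follows from inverting one solver step and interpolating finitely many vectors. The proof also shows what the theorem measures. Since the network is chosen after the trajectory and the partition, the theorem expresses a capacity to store samples, and the ODE plays no role. Our network need not approximate $F$ or perform well on another partition, and its weights may be large. Obtaining one network for all sufficiently fine partitions is a different statement, for which approximation of the vector field remains the natural tool. Width and weight bounds for that problem on curved spaces are a direction for further work.

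\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Proof of Theorem 1}\label{app:main}

\subsection{Preparatory Lemma}

\begin{lemma}[Classical interpolation]\label{lem:interp}
For distinct $z_0,\dots,z_{N-1}\in\RR^n$ and any $w_0,\dots,w_{N-1}\in\RR^n$, there is a map $G$ of the form~\eqref{eq:G}, with $N$ gates, such that $G(z_k)=w_k$ for all $k$.
\end{lemma}

\begin{proof}
Choose $a$ orthogonal to none of the differences $z_k-z_m$ with $k\ne m$. Relabel the data so that $\langle a,z_k\rangle$ increases with $k$, and put $g_m(z)=\varsigma(\rho\langle a,z-z_m\rangle)$. As $\rho\to\infty$, the matrix $(g_m(z_k))_{k,m}$ tends to a triangular matrix with diagonal entries $1/2$. It is therefore invertible for large $\rho$, and the equations $\sum_m g_m(z_k)A_m=w_k$ have a solution.
\end{proof}

\subsection{Main Theorem}

\begin{proof}
Since $U$ is open and dense, we can choose distinct points $y_0,\dots,y_N\in U$ with $y_0=u(0)$ and $d(y_k,u(t_k))<\varepsilon$. If the samples are already distinct and in $U$, take $y_k=u(t_k)$. The vectors $z_k=\Log_o y_k$ are distinct and lie in the open set $\Omega$. Fix $\tau$ so large that $e^{h_k/\tau}z_{k+1}\in\Omega$ for all $k<N$.

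By (G1) and (G3), for each $k<N$ there is $w_k\in T_o\PP$ with
\begin{equation}
\Exp_{y_k}\bigl(h_kP_{o\to y_k}w_k\bigr)=\Exp_o\bigl(e^{h_k/\tau}z_{k+1}\bigr).
\end{equation}
Lemma~\ref{lem:interp} gives $G$ with $G(z_k)=w_k$. For this network, the driving stage takes $y_k$ to the point of $U$ whose logarithm is $e^{h_k/\tau}z_{k+1}$. Hence
\begin{equation}
\Psi_{h_k}(y_k)=\Exp_o\bigl(e^{-h_k/\tau}e^{h_k/\tau}z_{k+1}\bigr)=y_{k+1}.
\end{equation}
As $x_0=y_0$, it follows that $x_k=y_k$ for every $k$.
\end{proof}

\section{Proof of Theorem 2}\label{app:tanh}

For $V\in T_o\PP$, a linear map $W:T_o\PP\to\RR^\ell$ and $y\in U$, define the linear map $L_y:T_o\PP\to T_y\PP$ by
\begin{equation}
L_yw=\Proj_y\bigl((Ww)\odot P_{o\to y}V\bigr).
\end{equation}
It takes the place of parallel transport in the previous proof. In frame coordinates, $W=I$ and $V=(1,\dots,1)$ give $L_y=P_{o\to y}$, so the next lemma is needed only in ambient coordinates.

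\begin{lemma}\label{lem:generic}
Given finitely many points of $U$, there are $V$ and $W$ such that $L_y$ is invertible at each of them.
\end{lemma}

\begin{proof}
In fixed bases, $\det L_y$ is a polynomial in $(V,W)$. A finite product of nonzero polynomials is nonzero, so it suffices to treat one point $y$. Let $J$ be the set of coordinates that do not vanish identically on $T_y\PP$. Avoiding finitely many hyperplanes, choose $V$ so that $p=P_{o\to y}V$ has $p_j\ne0$ for all $j\in J$. Set $(Ww)_j=(P_{o\to y}w)_j/p_j$ for $j\in J$, and $(Ww)_j=0$ otherwise. Then $L_y=P_{o\to y}$, which is invertible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tanh}]
Choose $y_k$ and $z_k$ as in Appendix~\ref{app:main}, and take $V,W$ from Lemma~\ref{lem:generic} for these points. By (G1) there are $w_k\in T_o\PP$ with
\begin{equation}
\Exp_{y_k}(h_kL_{y_k}w_k)=y_{k+1}.
\end{equation}
Let $G$ satisfy $G(z_k)=w_k$, as in Lemma~\ref{lem:interp}. Since $2\varsigma(t)=1+\tanh(t/2)$, it can also be written with $N$ $\tanh$ units and an output bias.

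For $s>0$, consider the network with $\mathrm{MLP}=sG$, gate matrix $W$, bias $b=0$, driving vector $V/s$ and all time constants equal to $s^{-1/2}$. Since $G$ is bounded, the message $\tanh(sG)$ lies in $\Omega\subset T_o\PP$ for small $s$. Eq.~\eqref{eq:gate} then reduces to
\begin{equation}
f_s(x)=\tanh\bigl(W\tanh(sG(\Log_o x))\bigr).
\end{equation}
As $\tanh t=t+O(t^3)$, we have $f_s(x)/s\to WG(\Log_o x)$ uniformly on $U$ as $s\to0$. In particular, $\lambda_s=\sqrt s+f_s$ is positive for small $s$ and tends uniformly to $0$.

We show by induction that the iterate $x_k^s$ is defined for small $s$ and tends to $y_k$. This holds for $k=0$. If it holds for $k$, then $x_k^s\in U$ for small $s$, and the drive at $x_k^s$ tends to $L_{y_k}w_k$. The intermediate point in Eq.~\eqref{eq:gd} thus tends to $y_{k+1}$, so it lies in $U$ for small $s$. The decay factors tend to $1$, and hence $x_{k+1}^s\to y_{k+1}$. Since $d(y_k,u(t_k))<\varepsilon$ for each of the finitely many $k$, Eq.~\eqref{eq:goal} holds for small $s$.
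\end{proof}

\section{Proof of Theorem 3}\label{app:no}

\subsection{The Plane}

This is a discrete counterpart of the state bounds for LTCs~\cite{hasani2018,hasani2021}.

\begin{proof}[Proof of (a)]
The curve $u$ solves $\dot u=(-u_2,u_1)$, and this field is smooth, bounded and Lipschitz on the disc of radius $2$. The first coordinate $\xi_k$ of the iterate satisfies
\begin{equation}
\xi_{k+1}=\alpha_k(\xi_k+c_kV_1),\qquad \alpha_k>0,\quad c_k\ge0.
\end{equation}
If $V_1\ge0$, a positive $\xi_k$ stays positive. If $V_1\le0$, a negative $\xi_k$ stays negative. An error below $1$ would require the signs $+,-,+$ at the times $0,\pi,2\pi$, which is impossible in either case.
\end{proof}

\subsection{The Sphere}

We use the fact that, on a connected manifold of dimension at least two, some diffeomorphism carries any finite list of distinct points to any other such list of the same length~\cite{michor1994}. Pushing forward a slow rotation, as in~\cite{liu2026}, we see that any finite list of distinct points of $\mathbb S^2$ is visited at prescribed increasing times by a trajectory of a smooth field.

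\begin{proof}[Proof of (b)]
Suppose the claim fails. For each integer $\nu\ge1$, choose a finite list of distinct points whose consecutive pairs are $1/\nu$-dense in $\mathbb S^2\times\mathbb S^2$. Realize it by a trajectory at the times $t_k=k/\nu$, and take a network with error below $1/\nu$. Isometries preserve the density of the pairs, so we may assume that every network has origin $o=e_0$ on the unit sphere in $\RR^3$, with axes $e_0,e_1,e_2$. Write a step as $x\mapsto x^*\mapsto x^+$. Then:
\begin{itemize}
\item[$(\ast)$] Every $(a,b)\in\mathbb S^2\times\mathbb S^2$ is a limit, as $\nu\to\infty$, of pairs $(x,x^+)$ taken from steps of the $\nu$-th network.
\end{itemize}

\emph{The decay vanishes.} For $j=1,2$, put $\beta_j=e^{-1/(\nu\tau_j)}$, where $\tau$ belongs to the $\nu$-th network. The $j$-th decay factor lies between $e^{-1/\nu}\beta_j$ and $\beta_j<1$, so $|(\Log_o x^+)_j|\le\pi\beta_j$. Apply $(\ast)$ with $b=\Exp_o(re_j)$ and let $r\uparrow\pi$. This gives $\beta_j\to1$. Thus $d(x^*,x^+)\to0$ uniformly over the steps, and $(\ast)$ also holds for the pairs $(x,x^*)$.

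\emph{The drive misses a direction.} It follows that the driving vector $V_\nu$ is nonzero for large $\nu$. Pass to a subsequence with $V_\nu/\|V_\nu\|\to v$. For $a$ close enough to $o$ with $a_1a_2\langle a,v\rangle\ne0$, the vector
\begin{equation}
p=P_{o\to a}v=v-\frac{\langle a,v\rangle}{1+a_0}\,(o+a)
\end{equation}
has no zero coordinate. Let $b$ be a unit vector orthogonal to $a$ and $p$, and take steps with $(x,x^*)\to(a,b)$. Put $q=P_{o\to x}V_\nu/\|V_\nu\|$, so that $q\to p$. The drive is a multiple of $\widehat B=\Proj_x(f\odot q)$. Since $q$ is tangent at $x$ and $f\ge0$,
\begin{equation}
\langle\widehat B,q\rangle=\sum_j f_jq_j^2
\ge\min_j|q_j|\,\|f\odot q\|\ge\min_j|q_j|\,\|\widehat B\|.
\end{equation}
Geodesics are great circles, so $\Proj_x x^*$ is a multiple of $\widehat B$. Therefore
\begin{equation}\label{eq:cone}
|\langle x^*,q\rangle|\ge\min_j|q_j|\;\bigl\|x^*-\langle x^*,x\rangle x\bigr\|.
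\end{equation}
In the limit this reads $0\ge\min_j|p_j|$, a contradiction.

In frame coordinates, pass instead to a subsequence on which a fixed $p\in\{\pm e_1\pm e_2\}$ satisfies $p_j(V_\nu)_j\ge0$ for $j=1,2$. Take $a=o$ and $q=P_{o\to x}p$, and choose $b$ and the steps as before. Then $\langle B,q\rangle\ge\|B\|$, so Eq.~\eqref{eq:cone} holds with $1$ in place of the minimum and gives the same contradiction.
\end{proof}

\end{document}
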